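\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ov}{\overline{v}}
\newcommand{\uv}{\underline{v}}

\title{Stationary Strategies Suffice for Patient Players\\ in Markov Games with Tail Risk Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the risk-aware Markov games of Huang, Pham and Haskell, a player's risk measure acts jointly on the state transitions and on all mixed strategies, including his own. We ask whether such a player needs memory as the discount factor $\gamma$ tends to one. A risk-neutral player does, as the Big Match shows. We prove that under conditional value-at-risk (CVaR) he does not, at all but finitely many confidence levels: one stationary strategy nearly attains his security level for all $\gamma$ close to one, and one stationary profile of the opponents nearly attains his punishment level. Outside a countable set of levels, the same holds for compact action sets and a class of tail risk measures, and the discounted values converge. For two players we give an explicit finite set that contains the exceptional levels. Outside it, probabilities on a grid of size linear in the number of states suffice, and the security level converges at the sharp rate $\sqrt{1-\gamma}$. Each of these statements is false for risk-neutral games.
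\end{abstract}

\section{Introduction}

Stationary strategies are optimal in discounted zero-sum Markov games, but they depend on the discount factor. In the Big Match \cite{BF}, the optimal strategy takes a certain action with probability of order $1-\gamma$, and no fixed stationary strategy is of any use as $\gamma\to1$. Much of the difficulty of undiscounted games comes from such rare actions.

Huang, Pham and Haskell \cite{HPH} study stationary strategies at a fixed discount factor when the players are risk-aware. Their one-step risk measure is applied to the joint law of the action profile and the next state. A CVaR player in this model gives no credit to a sufficiently rare good outcome, even one produced by his own randomization. This suggests a question: \emph{does a patient risk-aware player still need memory?} In this paper we show that he does not, except at a few confidence levels, of which the risk-neutral level is one.

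\paragraph{Patient Risk-neutral Players}
In finite zero-sum games the discounted values converge \cite{BK}, and there are history-dependent strategies that are nearly optimal for all $\gamma$ close to one \cite{MN}. A clock and a finite public memory do not suffice \cite{HIN}. With compact action sets the values need not converge \cite{Vig}. Stationary strategies do suffice in recursive games \cite{Ev}, but they may need probabilities that are doubly exponentially small in the number of states, and the exponent in the rate of convergence of the values can be arbitrarily small \cite{HKM,HIM}.

\paragraph{Risk-aware and Robust Models}
Nested risk measures for Markov decision processes are developed in \cite{Rus,SSO}, where \cite{SSO} treats average risk under ergodicity-type conditions. Robustness does not by itself remove the need for memory: stationary policies can be suboptimal in average-reward $s$-rectangular robust models \cite{GPV}. Neither does risk aversion when a player's own randomization is kept outside the risk measure, as it is in \cite{MPS}; see Example~\ref{ex:bm}. For finite CVaR games, convergence of the discounted values already follows from the semi-algebraic method \cite{BK,Ney,BGV}. That method gives neither stationary strategies nor a universal rate.

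CVaR is concave in the distribution, and even one-shot CVaR games can fail to have an equilibrium \cite{MM}. We therefore do not rely on the existence theorem stated in \cite{HPH}. We study two quantities that always exist: the risk that a player can secure, and the risk that his opponents can force on him.

\paragraph{Contributions of This Work}
\begin{enumerate}
\item We show that nested tail risk is almost nondecreasing in the discount factor, up to a small increase of the confidence level. The error does not depend on the transition probabilities or the strategies (Theorem~\ref{thm:mono}).
\item We deduce that, at all but countably many levels, the discounted values converge and both sides have stationary strategies that are nearly optimal for all $\gamma$ close to one. We allow any number of players and compact action sets, and assume no ergodicity (Theorem~\ref{thm:stat}).
\item For finite two-player CVaR games we locate the exceptional levels, bound the precision that strategies need, and find the sharp convergence rate (Theorems~\ref{thm:grid} and~\ref{thm:rate}).
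\end{enumerate}

\section{Risk-aware Markov Games with Patient Players}

The game has a finite set of players $\mathcal I$, a set $\mathcal S$ of $N$ states, compact metric action sets $\mathcal A^j$ with product $\mathcal A$, and a transition kernel $P(\cdot\,|\,s,a)$. We fix one player $i$, with cost $c(s,a)\in[0,1]$. Both $P$ and $c$ are continuous in $a$. The game is \emph{finite} if $\mathcal A$ is finite. We write $x$ for a strategy of player $i$ and $y$ for a profile of independent strategies of the others. Strategies are stationary unless stated otherwise, and inequalities between functions on $\mathcal S$ hold state by state.

\begin{assumption}\label{as:rho}
The functional $\rho$ on bounded random variables is law invariant, and $\rho(tX+k)=t\rho(X)+k$ for $t\ge0$ and $k\in\mathbb R$. There is $\ell\in(0,1]$ such that
\[
\ell\,\E[Y-X]\le\rho(Y)-\rho(X)\le\ell^{-1}\E[Y-X]\qquad\text{whenever }X\le Y.
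\]
\end{assumption}

This assumption is in force throughout. It covers the expectation, expectiles, and mean--CVaR combinations with positive weight on the mean. Let $q_X(t):=\inf\{z:\Pr(X\le z)>t\}$ and let $U$ be uniform on $[0,1)$. The \emph{tail risk measure} \cite{LW} generated by $\rho$ at level $\alpha\in[0,1)$ is
\[
\rho_\alpha(X):=\rho\big(q_X(\alpha+(1-\alpha)U)\big).
\]
It is nondecreasing in $\alpha$, and $\rho_0=\rho$. The main case is $\rho=\E$, where $\rho_\alpha=\CVaR_\alpha$.

We use the recursion of \cite{HPH}, with costs normalized by $1-\gamma$. For $v\in\mathbb R^{\mathcal S}$ let
\[
\psi_s(x_s,y_s,v):=\rho_\alpha\big((1-\gamma)c(s,A)+\gamma v(S')\big),
\]
where $A\sim x_s\otimes y_s$ and $S'\sim P(\cdot\,|\,s,A)$. The discounted risk $J^\alpha_\gamma(x,y)\in[0,1]^{\mathcal S}$ is the solution of $v(s)=\psi_s(x_s,y_s,v)$. For history-dependent strategies the same recursion is run on histories.

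\begin{definition}
The \emph{security level} and the \emph{punishment level} of player $i$ are
\[
\ov^\alpha_\gamma:=\min_x\max_yJ^\alpha_\gamma(x,y),\qquad
\uv^\alpha_\gamma:=\max_y\min_xJ^\alpha_\gamma(x,y).
\]
\end{definition}

We have $\uv^\alpha_\gamma\le\ov^\alpha_\gamma$, and both bound the player's risk in any equilibrium from above. Allowing history-dependent strategies changes neither level, nor the value of a best reply to a stationary strategy (Fact~\ref{fact:comp} in the Appendix).

\paragraph{Dependence on the Discount Factor}
Our first result concerns a single strategy profile. Since it is uniform in the profile, it passes to both levels.

\begin{theorem}\label{thm:mono}
Let $0\le\alpha<\alpha'<1$ and $0<\gamma\le\gamma'<1$. Every stationary profile satisfies
\[
J^\alpha_\gamma(x,y)\le J^{\alpha'}_{\gamma'}(x,y)+\frac{1-\gamma}{\gamma}\Big(1+\frac1{\ell^2(\alpha'-\alpha)}\Big)^{N-1}.
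\]
\end{theorem}

\begin{proof}
(Proof sketch) We merge nearby values of $J^\alpha_\gamma$ into well-separated clusters. At a given state, a move to a lower cluster is either so unlikely that $\rho_{\alpha'}$ ignores it, or so likely that raising the level to $\alpha'$ pays for the merging error. Hence an interpolation between the original and the merged values is a subsolution at $(\alpha',\gamma')$. Full proofs of all four theorems are in the Appendix.
\end{proof}

\paragraph{Existence of Uniformly Optimal Stationary Strategies}

\begin{theorem}\label{thm:stat}
For every game there is a countable set $\mathcal E$ such that the following hold for all $\alpha\in(0,1)\setminus\mathcal E$.

(i) The limits $\ov^\alpha_1:=\lim_{\gamma\to1}\ov^\alpha_\gamma$ and $\uv^\alpha_1:=\lim_{\gamma\to1}\uv^\alpha_\gamma$ exist.

(ii) For every $\varepsilon>0$ there are stationary $x^*,y^*$ and $\gamma_0<1$ such that
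\[
J^\alpha_\gamma(x^*,y)\le\ov^\alpha_1+\varepsilon,\qquad
J^\alpha_\gamma(x,y^*)\ge\uv^\alpha_1-\varepsilon
\]
for all $\gamma\ge\gamma_0$ and all history-dependent $x$ and $y$.

If the game is finite and $\rho_\alpha=\CVaR_\alpha$, then $\mathcal E$ is finite.
\end{theorem}

\begin{proof}
(Proof sketch) By Theorem~\ref{thm:mono}, the upper limit of the values at level $\alpha$ is at most their lower limit at any higher level. We let $\mathcal E$ be the set of jumps of these monotone functions of $\alpha$. Then $x^*$ is a limit of discounted optimal strategies at a slightly higher level, and $y^*$ is a discounted optimal profile at a slightly lower level.
\end{proof}

In particular, in any finite game, stationary strategies suffice for $\CVaR_\alpha$ at \emph{every} sufficiently small $\alpha>0$.

\section{Precision and Convergence Rate under CVaR}

In this section the game is finite, there are two players, and $\rho_\alpha=\CVaR_\alpha$. Player $i$ has $m$ actions and his opponent has $n$. Several opponents who may correlate their actions count as one. In matrix games the row player minimizes.

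\begin{definition}
The \emph{critical set} $\mathcal C$ consists of the values of all matrix games with at most $n$ rows and at most $n$ columns whose entries lie, for some state $s$, in
$\{P(T\,|\,s,a):T\subseteq\mathcal S,\ a\in\mathcal A\}$.
A level $\alpha$ is \emph{regular} if $1-\alpha\notin\mathcal C$. In that case we set
\[
\Delta:=\operatorname{dist}(1-\alpha,\mathcal C),\qquad\eta:=\big(\Delta/(4n)\big)^4 .
\]
\end{definition}

The set $\mathcal C$ is finite and does not depend on the costs. It contains $0$ and $1$, so the risk-neutral level is never regular.

\begin{theorem}\label{thm:grid}
Suppose $\alpha$ is regular.

(i) For $v\in\{\ov,\uv\}$, all $\gamma$, and $0<h\le\eta/(2N)$, we have $v^{\alpha+h}_\gamma-v^{\alpha-h}_\gamma\le2Nh/\eta$.

(ii) The conclusions of Theorem~\ref{thm:stat} hold at $\alpha$. For $\varepsilon\in(0,1)$ and any integer $K\ge12N\max\{m,n\}/(\eta\varepsilon)$, all probabilities in $x^*$ and $y^*$ can be taken to be multiples of $1/K$.
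\end{theorem}

\begin{proof}
(Proof sketch) We compose the value function with a convex map that has a small kink at each of its values. This strictly raises the one-step risk, unless the tail is essentially a single atom, and that would put $1-\alpha$ close to $\mathcal C$. The gain pays for a change of level, and a change of level pays for rounding the probabilities.
\end{proof}

For example, if transitions are deterministic and $m=n=2$, then $\mathcal C=\{0,\frac12,1\}$ whatever $N$ is. For fixed $\alpha\notin\{0,\frac12\}$, a grid of size $O(N/\varepsilon)$ is then enough. This class contains the games of \cite{HKM}, in which a risk-neutral player needs doubly exponentially small probabilities.

\begin{theorem}\label{thm:rate}
Suppose $\alpha$ is regular. There is a constant $C$, depending on the game and on $\alpha$, such that for all $\gamma$,
\[
\ov^\alpha_1-C\sqrt{1-\gamma}\ \le\ \ov^\alpha_\gamma\ \le\ \ov^\alpha_1+C(1-\gamma).
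\]
Neither exponent can be improved.
\end{theorem}

\begin{proof}
(Proof sketch) The gaps between the values of the states are asymptotic to powers of $1-\gamma$. At a regular level, kinks create enough slack to move all gaps of intermediate order to one common order. The order $\sqrt{1-\gamma}$ gives a subsolution, and the order $1-\gamma$ gives a supersolution. Sharpness is shown in Example~\ref{ex:rate}.
\end{proof}

\section{The Big Match and Other Examples}

We now show that the restrictions in our theorems are needed. Write $\lambda:=1-\gamma$ and $\beta:=1-\alpha$.

\begin{example}\label{ex:bm}\rm
(Tail risk and own randomization are both needed.) In the Big Match the costs are as follows, where a star means that the cost is repeated forever:
\[
\begin{array}{c|cc}
&\text{Left}&\text{Right}\\\hline
\text{Wait}&1&0\\
\text{Quit}&0^*&1^*
\end{array}
\]
Take $\alpha=0$ and any $\rho$ satisfying Assumption~\ref{as:rho}. If the player never quits, Left gives him risk $1$. If he quits with a fixed probability $p>0$, Right gives $J\ge\gamma J+\ell p(1-\gamma J)$, so $J\to1$. Thus a fixed stationary strategy secures nothing below $1$ in the limit.

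Now let $p=(1-p)\lambda$ and try the value $w=1/(1+\ell^2)$. The four outcomes minus $w$ are $\lambda(1-w)$, $-\lambda w$, $-w$ and $1-w$. We have $\rho(X)\le\E[\ell^{-1}X^+-\ell X^-]$, and this expectation vanishes against both columns. So $\ov^0_\gamma\le1/(1+\ell^2)$ for all $\gamma$, and Theorem~\ref{thm:stat}(ii) fails at $\alpha=0$ for every $\rho$. By contrast, Theorem~\ref{thm:stat} and monotonicity in $\alpha$ give $\ov^\alpha_1=1$ for all $\alpha>0$. Tail risk removes the advantage of history-dependent play.

Suppose instead that the player applies $\CVaR_\alpha$ conditionally on his own action and then averages. Fixed stationary strategies again secure only $1$. With $p=(1-p)\lambda$, the bound $\CVaR_\alpha(Y)\le\E Y/\beta$ for $Y\ge0$ shows that the one-step risk minus $w$ is at most $p(1/\beta-2w)$. So he secures $1/(2\beta)$ at every $\gamma$, and stationarity fails for all $\alpha<\frac12$. If risk is applied only to the transitions, it fails for all $\alpha$, because the transitions are deterministic.
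\end{example}

\begin{example}\label{ex:embed}\rm
(Any level can be exceptional.) Take any game and any $\alpha\in(0,1)$. Replace $c$ by $(1+c)/2$, multiply $P$ by $1-\alpha$, and send the remaining mass to a new absorbing state of cost $0$. Let $\gamma\ge\frac12$, and consider the function equal to $(1+J^0_\gamma)/2$ on the old states and to $0$ on the new one. Outcomes that lead to the new state are at most $\frac12$ and have total probability $\alpha$. All other outcomes are at least $\frac12$. So this function solves the recursion of the new game at level $\alpha$. The Big Match and the non-convergent game of \cite{Vig} can therefore be reproduced at any prescribed level.
\end{example}

Rational matrix games have rational values. Hence Theorem~\ref{thm:grid} and Example~\ref{ex:embed} give the following.

\begin{corollary}
Let $\alpha\in(0,1)$. The conclusions of Theorem~\ref{thm:stat} hold for $\CVaR_\alpha$ in every finite two-player game with rational transition probabilities if and only if $\alpha$ is irrational.
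\end{corollary}

\begin{example}\label{ex:rate}\rm
(The rates are sharp.) For the upper bound, take a state of cost $1$ that leads to an absorbing state of cost $0$. For the lower bound we adapt the familiar absorbing game whose value is of order $\sqrt\lambda$.

Fix an irrational $\alpha<\frac12$ and put $\mu:=1/(2\beta)$. States $0$ and $1$ have costs $0$ and $1$, and an absorbing state $*$ has cost $\mu$. From either of $0$ and $1$, the profile (Safe, Left) leads to $0$ or $1$ with equal probability, (Bold, Right) leads to $*$, and the other two profiles lead to $0$. The level $\alpha$ is regular. Put $v:=\ov^\alpha_\gamma(0)$ and $g:=\mu-v$, and let $t$ be the probability of Bold. Then $\ov^\alpha_\gamma(1)=v+\lambda$ and
\[
\lambda v=\gamma\min_t\max_y\CVaR_\alpha(Y),\qquad Y=0,\ \lambda,\ g\quad\text{for }S'=0,\ 1,\ *.
\]
Try $t=\sqrt\lambda/2$ and the value $(1-t)\mu$ in place of $v$. Then
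\[
\CVaR_\alpha(Y)\le\E Y/\beta\le\max\{(1-t)\lambda\mu,\ t^2\mu/\beta\}=\lambda(1-t)\mu ,
\]
so this is a supersolution and $g\ge\mu\sqrt\lambda/2$. For the optimal $t$, Left gives $v\ge\gamma(1-t)\mu$ and Right gives $\lambda v\ge\gamma tg$. Hence $g\le\lambda+t\le\lambda+\lambda/(\gamma g)$, which forces $g\to0$. So $\ov^\alpha_1(0)=\mu$, and the error is at least $\mu\sqrt{1-\gamma}/2$.
\end{example}

\section{Conclusion}

We have studied patient players who apply a tail risk measure to all the randomness of a Markov game. Outside a small set of confidence levels, (i) their discounted values converge, even with compact action sets, and (ii) stationary strategies are uniformly nearly optimal. In finite two-player CVaR games, (iii) a grid of linear size suffices, and (iv) the security level converges at the rate $\sqrt{1-\gamma}$. These results concern security and punishment levels and do not give general-sum equilibria. We leave open an explicit critical set for independent opponents, and the convergence rate of the punishment level.

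\appendix
\section{Appendix}

\subsection{Preliminaries}

We compare value functions by means of sub- and supersolutions, as in the operator approach of \cite{RS}. Put $r:=(1-\gamma)/\gamma$ and
\[
X_s(w,r):=r\big(c(s,A)-w(s)\big)+w(S')-w(s).
\]
Then $\psi_s(x_s,y_s,w)-w(s)=\gamma\,\rho_\alpha(X_s(w,r))$.

Assumption~\ref{as:rho} gives $|\rho(X)-\rho(Y)|\le\ell^{-1}\E|X-Y|$, and hence
\[
|\rho_\alpha(X)-\rho_\alpha(Y)|\le\frac1{\ell(1-\alpha)}\int_0^1|q_X-q_Y| .
\]
So $\rho_\alpha$ is continuous under weak convergence of uniformly bounded laws, and $\psi_s$ is continuous on the weakly compact sets of mixed actions.

\begin{fact}\label{fact:comp}
Let $O$ be one of the following operations on functions of $(x_s,y_s)$: evaluation at a fixed profile, $\max_y$ with $x$ fixed, $\min_x$ with $y$ fixed, $\min_x\max_y$, or $\max_y\min_x$.

(i) The system $O\rho_\alpha(X_s(v,r))=0$, $s\in\mathcal S$, has a unique solution $v$. If $O\rho_\alpha(X_s(w,r))\ge0$ for all $s$, then $w\le v$. The same holds with both inequalities reversed.

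(ii) We have $v=OJ^\alpha_\gamma$, whether the optimization is over stationary or history-dependent strategies. Optimal strategies can be chosen stationary and independent of the initial state.

(iii) $J^\alpha_\gamma(x,y)$ is continuous in the stationary profile and nondecreasing in $\alpha$.
\end{fact}

\begin{proof}
The map $w\mapsto(O\psi_s(\cdot,\cdot,w))_s$ is a monotone $\gamma$-contraction, and iterating it gives (i). The same comparison holds for bounded Borel functions on histories. For (ii), let the outer optimizer use an optimal mixed action for $\psi_s(\cdot,\cdot,v)$ at each state. Conversely, against any strategy, let the inner optimizer use at each history a Borel selection of best replies for $\psi_s(\cdot,\cdot,v)$. Comparison gives the two inequalities. For (iii), the fixed point of a continuous family of $\gamma$-contractions is continuous, and monotonicity in $\alpha$ follows from (i).
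\end{proof}

We also use standard facts on semi-algebraic functions \cite{BCR}. They are closed under first-order definitions, and semi-algebraic families of nonempty sets have semi-algebraic selections. A semi-algebraic function of one variable has finitely many discontinuities. If it is bounded near $0^+$, then it either vanishes there or is asymptotic to $gr^e$ with $g\ne0$ and $e\ge0$. Finally, with $\beta=1-\alpha$, we have \cite{RU}
\begin{equation}\label{eq:ru}
\CVaR_\alpha(X)=\min_{d\in\mathbb R}\big\{\beta^{-1}\E(X+d)^+-d\big\},
\end{equation}
and the minimum is attained with $|d|\le\|X\|_\infty$. So in a finite CVaR game, $\ov^\alpha_\gamma$ and $\uv^\alpha_\gamma$ are semi-algebraic in $(\alpha,\gamma)$.

\subsection{Proof of Theorem \ref{thm:mono}}

Put $\theta:=\ell^2(\alpha'-\alpha)\in(0,1)$, $u:=J^\alpha_\gamma(x,y)$ and $r':=(1-\gamma')/\gamma'\le r$.

\subsubsection*{Step 1: Bound the gain from raising the level}

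\begin{lemma}\label{lem:gain}
Every bounded $W$ satisfies $\rho_\alpha(W)\le(1-\theta)\rho_{\alpha'}(W)+\theta\,q_W(\alpha')$.
\end{lemma}

\begin{proof}
Let $W_\alpha:=q_W(\alpha+(1-\alpha)U)$, define $W_{\alpha'}$ likewise, and put $q:=q_W(\alpha')$. Then $W_\alpha\le W_{\alpha'}$ and $q\le W_{\alpha'}$. Splitting $\int_\alpha^1q_W$ at $\alpha'$ gives $\E W_\alpha\le pq+(1-p)\E W_{\alpha'}$, where $p=(\alpha'-\alpha)/(1-\alpha)\ge\alpha'-\alpha$. By Assumption~\ref{as:rho},
\[
\rho_{\alpha'}(W)-\rho_\alpha(W)\ge\ell\,\E[W_{\alpha'}-W_\alpha]\ge\ell p\,\E[W_{\alpha'}-q]\ge\theta\big(\rho_{\alpha'}(W)-q\big).\qedhere
\]
\end{proof}

\subsubsection*{Step 2: Merge nearby values}

Order the states by $u$ and consider the $N-1$ gaps between consecutive values. Start with $\sigma=r$. While some gap that is not yet closed has length $\delta<\sigma/\theta$, close it and replace $\sigma$ by $\sigma+\delta$. When this process stops,
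\begin{itemize}
\item $\sigma\le r(1+1/\theta)^{N-1}$;
\item the closed gaps have total length $\sigma-r$;
\item every remaining gap has length at least $\sigma/\theta$.
\end{itemize}
Let $g(s)$ be $u(s)$ minus the total length of the closed gaps below $s$. Then $0\le u-g\le\sigma-r$.

Fix $s$, and put $X:=X_s(u,r)$ and $G:=g(S')-g(s)$. Then $\rho_\alpha(X)=0$ and $|X-G|\le\sigma$. Each value of $G$ is either $0$ or at least $\sigma/\theta$ in modulus. Moreover, $X$ and $G$ are comonotone. Indeed, if $G$ is larger at one outcome than at another, then $u(S')$ is larger by at least $\sigma/\theta\ge r$, while the terms $rc(s,A)$ differ by at most $r$.

\subsubsection*{Step 3: Construct a subsolution}

Let $t:=r'/r\in(0,1]$ and $w:=tu+(1-t)g$. Since $w\le u$,
\[
X_s(w,r')\ge tX+(1-t)G=:W .
\]
We claim that $\rho_{\alpha'}(W)\ge0$.

\textbf{Case 1}: $q_G(\alpha')\ge0$. Quantiles of comonotone variables add, so $q_W\ge tq_X$ on $[\alpha',1)$. Hence $\rho_{\alpha'}(W)\ge t\rho_{\alpha'}(X)\ge t\rho_\alpha(X)=0$.

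\textbf{Case 2}: $q_G(\alpha')\le-\sigma/\theta$. From $|W-G|\le t\sigma$ we get $q_W(\alpha')\le t\sigma-\sigma/\theta$. From $|W-X|\le(1-t)\sigma$ we get $\rho_\alpha(W)\ge-(1-t)\sigma$. Lemma~\ref{lem:gain} now gives
\[
(1-\theta)\rho_{\alpha'}(W)\ge-(1-t)\sigma-\theta t\sigma+\sigma=(1-\theta)t\sigma\ge0 .
\]

The claim holds at every state, so Fact~\ref{fact:comp} yields $J^{\alpha'}_{\gamma'}(x,y)\ge w\ge u-\sigma$.\qed

\subsection{Proof of Theorem \ref{thm:stat}}

Write $R(\gamma,h):=r(1+1/(\ell^2h))^{N-1}$. For fixed $h>0$ it tends to $0$ as $\gamma\to1$. By Fact~\ref{fact:comp} it is enough to consider stationary replies.

\subsubsection*{Step 1: Show that the values converge}

For $v\in\{\ov,\uv\}$ and $s\in\mathcal S$, the function $\alpha\mapsto\liminf_{\gamma\to1}v^\alpha_\gamma(s)$ is nondecreasing. Let $\mathcal E$ be the set of points where one of these $2N$ functions is discontinuous. It is countable. In a finite CVaR game the functions are semi-algebraic, so $\mathcal E$ is finite.

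Theorem~\ref{thm:mono} gives $v^\alpha_\gamma\le v^{\alpha'}_{\gamma'}+R(\gamma,\alpha'-\alpha)$. Letting first $\gamma'\to1$ and then $\gamma\to1$, we obtain
\[
\limsup_{\gamma\to1}v^\alpha_\gamma\le\liminf_{\gamma\to1}v^{\alpha'}_\gamma\qquad\text{for all }\alpha'>\alpha .
\]
For $\alpha\notin\mathcal E$, letting $\alpha'\downarrow\alpha$ proves (i).

\subsubsection*{Step 2: Construct $x^*$}

Choose $\alpha'>\alpha$ outside $\mathcal E$ with $\ov^{\alpha'}_1\le\ov^\alpha_1+\varepsilon/2$. Let $\gamma_k\to1$, and let $x_k$ attain $\ov^{\alpha'}_{\gamma_k}$. Along a subsequence, $x_k$ converges weakly to some $x^*$. For fixed $\gamma$ and $y$, and all large $k$,
\[
J^\alpha_\gamma(x_k,y)\le J^{\alpha'}_{\gamma_k}(x_k,y)+R(\gamma,\alpha'-\alpha)\le\ov^{\alpha'}_{\gamma_k}+R(\gamma,\alpha'-\alpha).
\]
By continuity at the fixed discount factor $\gamma$, we get $J^\alpha_\gamma(x^*,y)\le\ov^\alpha_1+\varepsilon/2+R(\gamma,\alpha'-\alpha)$. The last term is at most $\varepsilon/2$ for $\gamma$ close to $1$, independently of $y$.

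\subsubsection*{Step 3: Construct $y^*$}

Choose $\alpha''\in(0,\alpha)\setminus\mathcal E$ with $\uv^{\alpha''}_1\ge\uv^\alpha_1-\varepsilon/2$. Choose $\gamma_0$ so close to $1$ that $\uv^{\alpha''}_{\gamma_0}-R(\gamma_0,\alpha-\alpha'')\ge\uv^\alpha_1-\varepsilon$, and let $y^*$ attain $\uv^{\alpha''}_{\gamma_0}$. For all $x$ and $\gamma\ge\gamma_0$,
\[
J^\alpha_\gamma(x,y^*)\ge J^{\alpha''}_{\gamma_0}(x,y^*)-R(\gamma_0,\alpha-\alpha'')\ge\uv^\alpha_1-\varepsilon .
\]
This proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:grid}}

From now on $a$ denotes an action of player $i$ and $b$ an action of the opponent. Fix a state $s$. A \emph{row} is a pair $(a,H)$, where $H$ is a real function of $(b,s')$. Its entry in column $b$ is
\[
\sum_{s'}P(s'\,|\,s,a,b)\,\big(1+H(b,s')\big)^+ .
\]
Expressions of this form define the buffered probability of exceedance \cite{MU}. For a finite family $F$ of rows, let $V(F)$ be the value of the resulting matrix game. A function $H$ of $(a,b,s')$ gives one row for each $a$, and then
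\[
V(H)=\min_x\max_b\E_{x,b}(1+H)^+ .
\]
The map $H\mapsto V(H)$ is monotone and $1$-Lipschitz. For $|\kappa|<1$ we write $H^{[\kappa]}:=H+\kappa|H|$, and $F^{[\kappa]}$ is obtained by making this change in every row.

\subsubsection*{Step 1: Reduce to matrix games}

\begin{lemma}\label{lem:crit}
Let $X$ be a real function of $(a,b,s')$, and let $\alpha=1-\beta$ be any level.

(i) For a given $x$, we have $\max_y\CVaR_\alpha(X)\le0$ if and only if some $d\ge0$ satisfies $\E_{x,b}(X+d)^+\le\beta d$ for all $b$. One can take $d\le\|X\|_\infty$.

(ii) $\min_x\max_y\CVaR_\alpha(X)\ge0$ if and only if $V(zX)\ge\beta$ for all $z>0$.

(iii) $\max_y\min_x\CVaR_\alpha(X)\ge0$ if and only if $V(F)\ge\beta$ for every finite family $F$ of rows $(a,zX(a,\cdot))$, where $a$ and $z>0$ may vary from row to row.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:ru} is convex in $d$ and linear in $y$. By the minimax theorem,
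\[
\max_y\CVaR_\alpha(X)=\min_d\max_b\{\beta^{-1}\E_{x,b}(X+d)^+-d\},
\]
with the minimum attained in $[-\|X\|_\infty,\|X\|_\infty]$. The objective is positive for $d<0$ and nonnegative for $d=0$. This gives (i), and it gives (ii) on putting $z=1/d$. In the same way, $\min_x\CVaR_\alpha(X)\ge0$ holds at $y$ if and only if $\E_{a,y}(1+zX)^+\ge\beta$ for all $a$ and $z>0$. These are closed conditions on a compact simplex. They have a common solution if and only if every finite subfamily does, which is (iii).
\end{proof}

\subsubsection*{Step 2: Show that a kink creates slack}

\begin{lemma}\label{lem:kink}
Let $\alpha$ be regular and $0<\kappa<1$. If $V(F)\ge\beta-\eta\kappa$, then $V(F^{[\kappa]})>\beta+\eta\kappa$.
\end{lemma}

\begin{proof}
Suppose that $V(F^{[\kappa]})\le\beta+\eta\kappa$. Let $Q\le Q'$ be the matrices of $F$ and $F^{[\kappa]}$. Let $y$ be an optimal column strategy in $Q$. Let $p$ be an optimal row strategy in $Q'$ supported on at most $n$ rows; a basic optimal solution has this property.

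In each row put $Y:=(1+H)^+$, and let $Z$ be a point of $\{0,1\}$ nearest to $Y$. Then
\[
(1+H^{[\kappa]})^+-Y\ge\kappa|Y-Z| .
\]
Indeed, the left side equals $\kappa|Y-1|$ if $H\ge-1$, and $Y=Z=0$ otherwise. So the matrix $D$ of the expectations of $|Y-Z|$ satisfies $\kappa\,p^\top Dy\le p^\top(Q'-Q)y\le2\eta\kappa$.

Put $\tau:=\Delta/(4n)$, so that $\eta=\tau^4$. Keep only the rows with $p_j\ge\tau$ and the columns with $y_b\ge\tau^2$. This gives a nonempty submatrix $\tilde Q$ of $Q$ with at most $n$ rows. On it, the entries of $D$ are at most $2\eta/\tau^3\le\Delta/2$.

Since $1\in\mathcal C$, every coordinate of $p^\top Q$ is at most $\beta+\eta\le1$. The deleted rows have total mass at most $n\tau=\Delta/4$, and all entries are nonnegative. Hence
\[
\operatorname{val}\tilde Q\le\frac{\beta+\eta}{1-\Delta/4}\le\beta+\eta+\frac\Delta3 .
\]
In a kept row all entries of $Q$ are at most $1/\tau$. So the deleted columns contribute at most $n\tau^2/\tau=\Delta/4$ to that coordinate of $Qy$, and
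\[
\operatorname{val}\tilde Q\ge\beta-\eta-\frac\Delta4 .
\]
Now replace $Y$ by $Z$ in $\tilde Q$. Each entry changes by at most $\Delta/2$ and becomes a number $P(T\,|\,s,a,b)$. The value of the new matrix belongs to $\mathcal C$ and lies within $\eta+\Delta/3+\Delta/2<\Delta$ of $\beta$. This contradicts the definition of $\Delta$.
\end{proof}

\subsubsection*{Step 3: Prove the Lipschitz bound}

Put $\kappa:=h/\eta\le1/(2N)$ and $u:=v^{\alpha+h}_\gamma$. The levels $\alpha\pm h$ lie in $(0,1)$ because $h<\Delta$. The function
\[
\phi(t):=t+2\kappa\sum_{s'\in\mathcal S}|t-u(s')|
\]
is convex, and $t\le\phi(t)\le t+2N\kappa$ on $[0,1]$. Fix $s$, and let $\zeta$ be a subgradient at $u(s)$ of $\phi(t)-2\kappa|t-u(s)|$. Then $0<\zeta<2$, so for all real $t$,
\[
\phi(u(s)+t)-\phi(u(s))\ge\zeta t+2\kappa|t|\ge\zeta(t+\kappa|t|).
\]
Let $w:=\phi(u)-2N\kappa$ and $X:=X_s(u,r)$. By convexity,
\begin{align*}
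\gamma X_s(w,r)&\ge(1-\gamma)\phi(c(s,A))+\gamma\phi(u(S'))-\phi(u(s))\\
&\ge\phi(u(s)+\gamma X)-\phi(u(s))\ \ge\ \gamma\zeta X^{[\kappa]} .
\end{align*}
Apply Lemma~\ref{lem:crit}(ii) if $v=\ov$, and Lemma~\ref{lem:crit}(iii) if $v=\uv$. Since $u$ is the solution at level $\alpha+h$, all the relevant families for $X$ have value at least $\beta-h$. By Lemma~\ref{lem:kink}, those for $X^{[\kappa]}$ have value greater than $\beta+h$. So $w$ is a subsolution at level $\alpha-h$, and $v^{\alpha-h}_\gamma\ge w\ge u-2N\kappa$. This proves (i). It also shows that $\alpha\notin\mathcal E$.

\subsubsection*{Step 4: Round the strategies}

Put $h:=\eta\varepsilon/(4N)$. Then $v^{\alpha+h}_\gamma-v^{\alpha-h}_\gamma\le\varepsilon/2$ and $K\ge3\max\{m,n\}/h$.

For a mixed action $x$, the integers $\lfloor(K+m)x_a\rfloor$ sum to at least $K$. Decreasing some of them and dividing by $K$ gives a grid point $\hat x\le(1+h/2)x$. For a mixed action $y$, the integers $\lceil(K-n)y_b\rceil$ sum to at most $K$. Increasing some of them gives a grid point $\hat y$ with $y\le(1+h/2)\hat y$. We round strategies in this way at each state.

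If two laws satisfy $\nu'\le(1+h/2)\nu$, then the CVaR under $\nu'$ at a level $\alpha_1$ is at most the CVaR under $\nu$ at level $\alpha_1+h/2$. This follows from \eqref{eq:ru}, since $(1+h/2)(1-\alpha_1-h/2)\le1-\alpha_1$. By Fact~\ref{fact:comp}, the same comparison holds for $J$.

Let $\gamma_k\to1$ and let $x_k$ attain $\ov^{\alpha+h}_{\gamma_k}$. Along a subsequence, the roundings $\hat x_k$ are all equal to some $x^*$. For every $\gamma$ and $y$, and all large $k$,
\begin{align*}
J^\alpha_\gamma(x^*,y)\le J^{\alpha+h/2}_\gamma(x_k,y)&\le J^{\alpha+h}_{\gamma_k}(x_k,y)+R(\gamma,h/2)\\
&\le\ov^\alpha_{\gamma_k}+\varepsilon/2+R(\gamma,h/2).
\end{align*}
Next let $y$ attain $\uv^{\alpha-h}_{\gamma_0}$, and put $y^*:=\hat y$. For every $x$ and $\gamma\ge\gamma_0$,
\begin{align*}
J^\alpha_\gamma(x,y^*)\ge J^{\alpha-h/2}_\gamma(x,y)&\ge J^{\alpha-h}_{\gamma_0}(x,y)-R(\gamma_0,h/2)\\
&\ge\uv^\alpha_{\gamma_0}-\varepsilon/2-R(\gamma_0,h/2).
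\end{align*}
Letting $k\to\infty$ and taking $\gamma_0$ close to $1$ proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:rate}}

Write $u_r:=\ov^\alpha_\gamma$ and $u_0:=\ov^\alpha_1$. It suffices to show that $u_0-O(\sqrt r)\le u_r\le u_0+O(r)$ as $r\to0$.

\subsubsection*{Step 1: Describe the limit at each scale}

Since $u_r$ is semi-algebraic, we can number the states so that $u_r(1)\le\dots\le u_r(N)$ for all small $r$. For each gap $k=1,\dots,N-1$ there are $e_k\in[0,1]$ and $g_k\ge0$ with
\[
r^{-e_k}\big(u_r(k+1)-u_r(k)\big)\to g_k,\qquad g_k>0\ \text{ if }e_k<1 .
\]
Call the gap \emph{large} if $e_k=0$, \emph{medium} if $0<e_k<1$, and \emph{small} if $e_k=1$. For a state $s$ and $e\in[0,1]$, the pointwise limit
\[
H_e:=\lim_{r\to0}r^{-e}X_s(u_r,r)\in[-\infty,\infty]
\]
exists. It is the sum over the gaps between $s$ and $S'$, taken with the sign of $S'-s$, of $\infty$, $g_k$ or $0$ according as $e_k<e$, $e_k=e$ or $e_k>e$. When $e=1$ there is the additional term $c(s,A)-u_0(s)$. We use three observations.

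(a) \emph{Continuity.} Extend the formula for $V(H)$ to $[-\infty,\infty]$-valued $H$, with $0\cdot\infty=0$. Then $V$ is continuous under pointwise convergence. Lower semicontinuity follows from compactness of the simplex and Fatou's lemma. For upper semicontinuity, note that an $x$ with finite objective gives probability zero to $\{H=+\infty\}$ in every column, so its objective converges. With Lemma~\ref{lem:crit}(ii) we obtain
\begin{equation}\label{eq:lim}
V(zH_e)\ge\beta\qquad\text{for all }z>0\text{ and }e\in[0,1].
\end{equation}

(b) \emph{Slack.} Let $H\mapsto H^{[\kappa]}$ fix the values $\pm\infty$. Lemma~\ref{lem:kink} remains true: delete the rows with an infinite entry, and replace $-\infty$ by a very negative number. If no row is left, both values are infinite. Since $(H^{[-\kappa]})^{[\kappa]}=(1-\kappa^2)H$, the lemma and its contrapositive give, for $0<\kappa<1$,
\begin{align}
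V(H)\ge\beta\ &\Longrightarrow\ V(H^{[\kappa]})>\beta+\eta\kappa,\label{eq:up}\\
V(H)\le\beta\ &\Longrightarrow\ V\big(H^{[-\kappa]}/(1-\kappa^2)\big)<\beta-\eta\kappa.\label{eq:down}
\end{align}

(c) \emph{Reweighting.} Let $H$ be a signed sum of the gaps between $s$ and $S'$. Multiply gap $k$ by $\omega^k$, where $\omega=(1+\kappa)/(1-\kappa)$, and put $\zeta:=\omega^s/(1+\kappa)$. Upward moves use gaps $k\ge s$ and downward moves use gaps $k\le s-1$. So the new sum is at least $\zeta H^{[\kappa]}$ if $\kappa>0$, and at most $\zeta H^{[\kappa]}$ if $\kappa<0$. The choices $\kappa=\pm\frac13$ give $\omega=2^{\pm1}$.

\subsubsection*{Step 2: Construct a subsolution}

We choose constants $M\ge1$ and $L\ge1$ in this order, and then take $r$ small. Put $\kappa:=L\sqrt r$ and $\omega:=(1+\kappa)/(1-\kappa)$. Define $w$ by
\[
w(k+1)-w(k)=\begin{cases}
\omega^kg_k&\text{for large gaps},\\
2^kg_kM^{-e_k}\sqrt r&\text{for medium gaps},\\
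g_kr&\text{for small gaps},
\end{cases}
\qquad\max_s\big(w(s)-u_0(s)\big)=-L\sqrt r .
\]
Then $w=u_0+O(\sqrt r)$. Put $\tilde X:=X_s(w,r)$. By Lemma~\ref{lem:crit}(ii) and Fact~\ref{fact:comp}, we have $u_r\ge w$ once $V(z\tilde X)\ge\beta$ for all $s$ and all $z>0$.

\textbf{Case 1}: $M\le z\le1/(Mr)$. We claim that some $M$ has the following property: for every $L$, the inequality holds in this range for all small $r$. Otherwise it fails, at a fixed state $s$, along a sequence of tuples $(M,L,r,z)$ with $M\to\infty$ and with $r$ so small that $\|w\|_\infty\le2$.

Along this sequence $z\to\infty$ and $zr\to0$. So in $z\tilde X$ the large gaps tend to $\infty$, while the small gaps and the cost term tend to $0$. Pass to a subsequence on which $z\sqrt rM^{-e_k}$ converges in $[0,\infty]$ for every medium $k$. Since $M\to\infty$, there are $e\in(0,1)$ and $z_0>0$ such that this limit is $\infty$, $z_0$ or $0$ according as $e_k<e$, $e_k=e$ or $e_k>e$. (If no limit is finite and positive, take $e$ different from all $e_k$.) By (c), the limit of $z\tilde X$ is at least $(z_0\zeta H_e)^{[1/3]}$. By \eqref{eq:lim}, \eqref{eq:up} and (a), we get $\lim V(z\tilde X)>\beta$, a contradiction. Fix such an $M$.

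\textbf{Case 2}: $z\le M$. By (c), for small $r$ we have $\tilde X\ge\zeta H_0^{[\kappa]}-C_1\sqrt r$, where $C_1$ does not depend on $L$. By \eqref{eq:lim} and \eqref{eq:up},
\[
V(z\tilde X)>\beta+(\eta L-MC_1)\sqrt r .
\]
So it suffices to take $L\ge MC_1/\eta$.

\textbf{Case 3}: $z\ge1/(Mr)$. Put $d:=1/(zr)\le M$ and $\xi:=L\sqrt r$. Suppose that some $x$ satisfies $\E_{x,b}(\tilde X/r+d)^+<\beta d$ for all $b$.

Where $H_1=+\infty$, the move crosses a large or medium gap upward. There $\tilde X/r\ge c_1/\sqrt r$ for small $r$, with $c_1>0$ independent of $L$. Hence the actions $a$ under which $\{H_1=+\infty\}$ has positive probability in some column have total $x$-mass $\pi\le C_2\sqrt r\le\frac12$, with $C_2$ independent of $L$. Delete these actions and renormalize to get $x'$.

Where $H_1<+\infty$ we have $\tilde X/r\ge H_1+\xi$, because $u_0(s)-w(s)\ge\xi$. If $L\ge2MC_2$, then for all $b$,
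\[
\E_{x',b}(H_1+\xi+d)^+<\frac{\beta d}{1-\pi}\le\beta(d+2\pi M)\le\beta(d+\xi).
\]
This contradicts \eqref{eq:lim} with $e=1$ and $z=1/(d+\xi)$.

The three cases give $u_r\ge u_0-O(\sqrt r)$.

\subsubsection*{Step 3: Construct a supersolution}

For each state $s$, Lemma~\ref{lem:crit}(i) provides bounded semi-algebraic $x_r$ and $d_r\ge0$ with
$\E_{x_r,b}(X_s(u_r,r)+d_r)^+\le\beta d_r$ for all $b$. Then $x_r$ converges to some $x$. There are $e\in[0,1]$ and $d\ge0$, depending on $s$, such that $r^{-e}d_r\to d$, with $d>0$ if $e<1$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\E_{x,b}(H_e+d)^+\le\beta d\qquad\text{for all }b .
\end{equation}
We again choose $M$, then $L$, and then take $r$ small. Put $\kappa:=Lr$ and $\omega:=(1-\kappa)/(1+\kappa)$, and define $w$ by
\[
w(k+1)-w(k)=\begin{cases}
\omega^kg_k&\text{for large gaps},\\
2^{-k}g_kM^{1-e_k}r&\text{for medium gaps},\\
g_kr&\text{for small gaps},
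\end{cases}
\qquad\min_s\big(w(s)-u_0(s)\big)=0 .
\]
Then $w=u_0+O(r)$. We verify the condition of Lemma~\ref{lem:crit}(i) for $\tilde X:=X_s(w,r)$ and some mixed action. It holds in particular if $V(z\tilde X)\le\beta$ for some $z>0$.

\textbf{Case 1}: $e=1$. By \eqref{eq:fatou}, the event $\{H_1=+\infty\}$ has probability zero under $x$ in every column. Where $H_1$ is finite, $\tilde X/r\le H_1$ because $w\ge u_0$. Where $H_1=-\infty$, we have $\tilde X/r\le-d$ for large $M$ and small $r$. So \eqref{eq:fatou} gives $\E_{x,b}(\tilde X+dr)^+\le\beta dr$ for all $b$.

\textbf{Case 2}: $0<e<1$. By \eqref{eq:fatou} and \eqref{eq:down}, $V(z_0H_e^{[-1/3]})<\beta$ for some $z_0>0$. As $r\to0$, the function $M^{e-1}\tilde X/r$ has a limit that does not depend on $L$. As $M\to\infty$, this limit converges to $H_e$ reweighted by the factors $2^{-k}$, which is at most $\zeta H_e^{[-1/3]}$ by (c). By (a), for all large $M$, every $L$ and all small $r$, we have $V(z\tilde X)<\beta$ with $z=z_0M^{e-1}/(\zeta r)$.

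Fix an $M$ that works for all states in Cases 1 and 2.

\textbf{Case 3}: $e=0$. By (c), for small $r$ we have $\tilde X\le\zeta H_0^{[-\kappa]}+C_3r$, where $C_3$ does not depend on $L$, and $\zeta\to1$ as $r\to0$. Put $z:=1/(\zeta d(1-\kappa^2))$, which is at most $2/d$ for small $r$. By \eqref{eq:fatou} and \eqref{eq:down},
\[
V(z\tilde X)<\beta-\eta Lr+2C_3r/d .
\]
So it suffices to take $L\ge2C_3/(\eta d)$ for each such state.

Thus $w$ is a supersolution, and Fact~\ref{fact:comp} gives $u_r\le w=u_0+O(r)$.\qed

\end{document}
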